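# Arbitrary fluid dynamics and undecidable robust stability in bandwidth sharing networks with priority scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can protect itself from a traffic surge by giving the surging classes weights inversely proportional to the size of the surge. Feuillet, Jonckheere and Prabhu showed that these classes then follow an averaged differential equation. They asked for necessary and sufficient conditions for the surge to drain, a property called robust stability. We study this question for weighted proportional fairness on general topologies, with Poisson arrivals, exponential flow sizes and link loads strictly below capacity.

We first prove that, for any number $c$ of surging classes, every continuous map $[0,R]^c\to\mathbb R_+^c$ is a uniform limit on $(0,R]^c$ of averaged service rates of such networks. In particular, a single surging class can fail to drain at an arbitrarily small fraction of the load it can carry when all other classes have strict priority over it. We then prove that the robust stability region can meet a segment of load vectors in any effectively open set. Hence there is one fixed network, with many surging classes, for which no algorithm decides robust stability from the loads.

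## 1. Introduction

In a bandwidth sharing network, flows arrive at random, use all the links of their route at once, and leave when their transfer is complete (Massoulié and Roberts, 2000). Under proportional fairness (Kelly, Maulloo and Tan, 1998) with fixed weights, the Markovian model is positive recurrent whenever each link is loaded below its capacity. Strict priorities can destroy this property. Both facts can be found in Bonald and Massoulié (2001).

Priority scaling lies between these two regimes. It was developed by Feuillet, Jonckheere and Prabhu (2011), cited below as FJP. Some classes start with order $K$ flows and receive weights of order $1/K$. As $K\to\infty$, they follow a differential equation in which their service rates are averaged over the fast fluctuations of the other classes. The network is robust stable if the surge disappears on this scale.

FJP treat work-conserving and monotone allocations. In both cases, they reduce robust stability to the stability of the network in which the surge has the lowest priority. Their conclusion asks for necessary and sufficient conditions for allocations that are not work conserving. This raises three questions. Which equations can arise in the limit? Is the lowest priority always the worst case for a surge? Is there any criterion for robust stability that can be checked?

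Several earlier results are related. Liu et al. (2009) study positive recurrence when the capacity set varies exogenously, which is what low-priority classes experience. Gamarnik (2002) and Gamarnik and Katz (2009) prove undecidability of stability for constrained random walks and for deterministic priority queueing networks, the latter with some finite buffers. Global stability is also undecidable for saturated linear systems (Blondel et al., 2001) and homogeneous polynomial vector fields (Shevchenko, Liu and Liu, 2026), as is stationarity for signed Hawkes processes (Baeumer and Kresin, 2026). These undecidability proofs use either the routing of jobs between queues or a free choice of drift coefficients. Neither is available here: flows never change class, and all service rates come from a single concave maximization.

### Contribution

We answer the three questions for weighted proportional fairness on general topologies.

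Theorem 3.1 shows that the averaged service rates obey no restriction other than nonnegativity, up to uniform approximation on a bounded box. This holds for each number of surging classes, including one. The result is analogous to those of Debreu (1974) for excess demand and Smale (1976) for competing species. It implies that the priority criterion can overestimate the load at which a surge drains by an arbitrarily large factor.

Theorem 5.1 shows that, along a segment of loads, robust stability can hold on exactly any prescribed effectively open set. It is therefore undecidable, even for one fixed network. This theorem uses many surging classes. Its main ingredient is an exact representation of a large class of piecewise polynomial maps by proportional fair allocations.

The machine used in that proof combines known ideas: the recursive searches of Hooper (1966), the history stack of Bennett (1973), and the coding of stacks by real numbers as in Moore (1990). Baeumer and Kresin (2026) also run a Hooper machine by a clocked flow that penalizes errors. The new part is the realization by a bandwidth sharing network, with control of all its fluid limits.

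Section 2 presents the model. Section 3 proves the approximation theorem, and Section 4 derives its consequences. Section 5 treats the robust stability region, and Section 6 concludes.

## 2. Model

### Notation

We write $|\cdot|$ for the $l_1$-norm, $\operatorname{dist}$ for the associated distance, $e_i$ for the unit vectors, and $a^\pm=\max(\pm a,0)$. The coordinatewise product of two vectors is $r.x$.

### 2.1. Proportional fair allocations

A *capacity set* is a polytope $P=\{\phi\in\mathbb R_+^N:A\phi\le C\}$, where $A\ge0$ has no zero column and $C>0$. It is a *network* if all entries of $A$ are $0$ or $1$. The rows are then links and the columns are routes. All our theorems concern networks.

For $w\in\mathbb R_+^N$, the allocation $\phi(w)=\phi^P(w)$ maximizes $\sum_{j:w_j>0}w_j\log\phi_j$ over $P$, with $\phi_j=0$ when $w_j=0$. By concavity, a vector $\phi\in P$ with the same support as $w$ equals $\phi^P(w)$ if and only if

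$$\sum_{j:w_j>0}w_j\frac{\psi_j}{\phi_j}\le|w|\qquad\text{for all }\psi\in P.\tag{2.1}$$

Every class with positive weight uses a saturated link, and $\phi^{tP}(t'w)=t\phi^P(w)$ for $t,t'>0$. Also, $\phi_j$ is continuous at every $w$ with $w_j>0$. Indeed, one can pass to the limit in (2.1) after dropping the terms outside the support of $w$.

### 2.2. Priority scaling

The vector $X$ of numbers of flows is a Markov process with rates

$$q(x,x+e_j)=\lambda_j,\qquad q(x,x-e_j)=\mu_j\phi_j(r.x).$$

Here $r_j$ is the weight of one class-$j$ flow, and $w_j=r_jx_j$ is the total weight of the class. The loads are $\rho_j=\lambda_j/\mu_j$. The usual stability region is $\mathcal S=\{\rho:A\rho<C\}$.

Classes $1,\dots,c$ are *surging* and have $r_i=1/K$. The other classes, called *stable*, have weights independent of $K$. A *fluid limit* is a limit point in law of $(X_i(Kt)/K)_{i\le c}$.

Let $U^z$ be the process of the stable classes when the total weights of the surging classes are frozen at $z\in\mathbb R_+^c$. If it is ergodic, with stationary law $\pi^z$, put

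$$\bar\phi_i(z)=\sum_y\pi^z(y)\,\phi_i(z,r.y),\qquad i\le c.$$

In Section 4 we use the averaging principle in the following form (Kurtz, 1992, Theorem 2.1; see also FJP, Theorem 3.1). Suppose that every $U^z$ is ergodic and that the occupation measures of the stable classes are tight on bounded intervals of scaled time. Then every fluid limit $u$ is Lipschitz and satisfies

$$\dot u_i=\lambda_i-\mu_i\bar\phi_i(u),\qquad i\le c,\tag{2.2}$$

at almost every time at which all its coordinates are positive.

**Definition 2.1** (FJP, Definition 4.1). Take $K=|X(0)|$. The network is *robust stable* if

$$\lim_{t\to\infty}\ \limsup_{|X(0)|\to\infty}\frac{\mathbb E|X(Kt)|}{K}=0.$$

For fixed $\mu$, the set of loads with this property is denoted by $\mathcal S^r$.

Whenever we disprove robust stability, the stable classes start empty. Our results therefore also hold if only the surging classes may be large initially.

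### 2.3. Switches

Both constructions use stable classes to change the capacity set seen by the other classes.

Let $P_0,P_1,\dots,P_m$ be networks on the same classes, and let $B\ge b:=\max_{P_0}|\phi|$. Form one network containing all their links, and add $m$ classes called *switches*. Switch $j$ uses a private link of capacity $B$ and every link of $P_j$. The capacities of the links of $P_1,\dots,P_m$ are raised by $B$. Let $\gamma$ be the smallest of these capacities before the increase.

**Lemma 2.1.** *A nonempty switch always receives a rate of at least $B-b$.*

*Let $w$ be the vector of total weights of the original classes. If every nonempty switch has total weight at least $B|w|/\gamma$, then every nonempty switch receives exactly $B$, and the original classes receive $\phi^P(w)$, where*

$$P=P_0\cap\bigcap_{j\text{ nonempty}}P_j.$$

*Proof.* A nonempty switch uses a saturated link of capacity at least $B$, and this link carries no other switch. This proves the first claim.

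The allocation in the second claim is feasible, since $B\ge b$. Let $w'$ be the weights of the switches and let $(\psi,\psi')$ be any feasible allocation. Put $\zeta=\sum_{j\text{ nonempty}}(B-\psi'_j)$, a sum of nonnegative terms. Then $\psi\in(1+\zeta/\gamma)P$, so the original classes contribute at most $|w|(1+\zeta/\gamma)$ to the left side of (2.1). The switches contribute at most $|w'|-|w|\zeta/\gamma$. Hence (2.1) holds. ∎

## 3. Fluid limits with arbitrary averaged rates

**Theorem 3.1.** *Let $c\ge1$, $R>0$ and $\varepsilon>0$, and let $f:[0,R]^c\to\mathbb R_+^c$ be continuous. There is a network with exactly $c$ surging classes, together with weights and traffic parameters for its stable classes, such that under proportional fairness:*

*(a) $U^z$ is ergodic for every $z\in\mathbb R_+^c$;*

*(b) $\rho\in\mathcal S$ whenever $\rho_i\le1/\varepsilon$ for all $i\le c$;*

*(c) $|\bar\phi_i(z)-f_i(z)|\le\varepsilon$ for all $z\in(0,R]^c$ and all $i\le c$.*

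The proof uses one switch, which is empty about half of the time.

- When the switch is empty, surging class $k$ competes with a stable class that we call a sensor. The sensor is nearly critical. It leaves almost no bandwidth to class $k$, and its total weight concentrates near a large multiple of $z_k$.
- When the switch is nonempty, a static network converts the weights of the sensors into a rate close to $2f_i(z)$ for class $i$.
- The sensors receive so little service in the second phase that their concentration is preserved.

### 3.1. Proof of Theorem 3.1

It suffices to treat $\varepsilon<1$ and to prove (c) with $7\varepsilon$ in place of $\varepsilon$.

#### Step 1: A static network

Put $p_k(z)=z_k/(1+z_k)$. Define continuous functions $g_i\ge\varepsilon$ on $p([0,R]^c)$ by $g_i(p(z))=2f_i(z)+\varepsilon$. Choose an integer $L\ge1$ such that

$$|g_i(p)-g_i(q)|\le\varepsilon/2+L|p-q|\qquad\text{for all }i,p,q.$$

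Choose a finite set $Q\subset p((0,R]^c)$ that is $\varepsilon/(4L)$-dense in $p([0,R]^c)$. The Lipschitz envelope

$$G_i(p)=\min_{q\in Q}\{g_i(q)+L|p-q|\}$$

is within $\varepsilon$ of $g_i$. Therefore $|G_i(p(z))-2f_i(z)|\le2\varepsilon$.

Let $\tau\in(0,1)$ be such that $L/\tau$ is an integer. For each $k\le c$, introduce a *sensor* $a_k$ and a *reference* $b_k$, with the constraint

$$\phi_{a_k}+\phi_{b_k}\le\tau.\tag{3.1}$$

For each $q\in Q$ and $k\le c$, introduce $L/\tau$ *gates* of each of two kinds. A gate $j$ is subject to

$$\begin{aligned}
&\phi_j\le\tau q_k,&&\phi_j+\phi_{b_k}\le\tau&&\text{(first kind)},\\
&\phi_j\le\tau(1-q_k),&&\phi_j+\phi_{a_k}\le\tau&&\text{(second kind)}.
\end{aligned}\tag{3.2}$$

Let $\Gamma_q$ be the set of all gates associated with $q$. The surging classes are subject to

$$\phi_i+\sum_{j\in\Gamma_q}\phi_j\le g_i(q)+cL,\qquad i\le c,\ q\in Q.\tag{3.3}$$

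Put $\kappa=2cR/\varepsilon$. Given $\zeta,\eta\in(0,1)$, call a vector $w$ of total weights *good* if its surging part $z$ lies in $(0,R]^c$ and

$$|\eta w_{a_k}-z_k|\le3\zeta,\qquad|\eta w_{b_k}-1|\le3\zeta,\qquad\kappa\tau\le w_j\le3\kappa\tau$$

for every $k$ and every gate $j$.

**Lemma 3.1.** *If $\zeta$ and $\eta$ are small enough, independently of $\tau$, then $|\phi_i(w)-2f_i(z)|\le3\varepsilon$ for every good $w$ and every $i\le c$.*

*Proof.* The gates and surging classes together have weight at most $W=cR+6c|Q|L\kappa$, which does not depend on $\tau$.

Apply (2.1) to the vector that gives $\tau$ to $a_k$, agrees with $\phi$ on $a_l$ and $b_l$ for $l\ne k$, and vanishes elsewhere. Do the same with $b_k$ in place of $a_k$. This gives

$$\frac{\phi_{a_k}}\tau\ge\frac{w_{a_k}}{w_{a_k}+w_{b_k}+W},\qquad
\frac{\phi_{b_k}}\tau\ge\frac{w_{b_k}}{w_{a_k}+w_{b_k}+W}.$$

As $\zeta,\eta\to0$, the right sides tend uniformly to $p_k=p_k(z)$ and to $1-p_k$. By (3.1), we may assume that the left sides are within $\varepsilon/(2cL)$ of these values.

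The gates in $\Gamma_q$ use at most $cL$ in total, so every surging class receives at least $\varepsilon$. Suppose that a gate saturates neither of its constraints in (3.2). Raise its rate by a small $t>0$ and lower every surging rate by $t$. This is feasible, and it increases the objective by at least $t(\kappa-cR/\varepsilon)+o(t)>0$, a contradiction.

Thus every gate receives the largest rate allowed by (3.2). The total rate of $\Gamma_q$ is then within $\varepsilon$ of

$$L\sum_k\bigl[\min(p_k,q_k)+\min(1-p_k,1-q_k)\bigr]=cL-L|p-q|.$$

Class $i$ saturates one of its links (3.3). Hence $|\phi_i-G_i(p)|\le\varepsilon$. ∎

#### Step 2: The stochastic network

Fix $C_0\ge2/\varepsilon+cL+1+\max_i\sup g_i$. Fix $\zeta$ and $\eta$ as in Lemma 3.1, with $C_0\eta\le\varepsilon$. Then fix $\tau\le\varepsilon$ so small that

$$\frac1{1+\eta(1+\zeta/R)}+\tau<\frac1{1+\eta}.\tag{3.4}$$

The references and gates must have nearly constant weights. To arrange this, replace each of them by a *group* of $n$ classes. Replace each link of Step 1 by one copy for every choice of one member from each group on that link. Call the resulting network $P_1$.

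Feasibility in $P_1$ depends on a group only through its largest rate. All nonempty members of a group therefore receive the same rate, and the group acts as a single class whose weight is the sum of theirs.

Let $\Lambda\ge1$. In the network $P_0$, surging class $k$ and sensor $a_k$ share a link of capacity $C_0$, and each group member has a private link of capacity $\Lambda$. Then $P_1\subset P_0$. Combine $P_0$ and $P_1$ as in Section 2.3, with one switch and $B=\Lambda^2$. The stable classes have the following parameters.

| Class | Weight $r_j$ | $\lambda_j$ | $\mu_j$ |
|---|---|---|---|
| sensor | $1/n$ | $1/(2+2\eta)$ | $1/C_0$ |
| member of a reference | $1/(\eta n)$ | $1/4$ | $1/\Lambda$ |
| member of a gate | $2\kappa\tau/n$ | $1/4$ | $1/\Lambda$ |
| switch | $\Lambda^3$ | $\Lambda/2$ | $1/\Lambda$ |

We will choose $n$ large, and then $\Lambda$ large.

Suppose that $\rho_i\le1/\varepsilon$ for $i\le c$. A sensor has load below $C_0/2$ and a member has load $\Lambda/4$, so the links of $P_0$ are loaded below capacity. A link carrying the switch has load $B/2+O(\Lambda)<B$. This proves (b).

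#### Step 3: The stationary law

Write the state of $U^z$ as $(y,v)$, where $v$ is the number of switch flows. Let $\mathcal L$ be the generator and $\phi_*$ the rate of the switch. By Lemma 2.1, uniformly over all states,

$$\phi_*/B=\mathbf 1_{\{v>0\}}+O(1/\Lambda).\tag{3.5}$$

When $v=0$, the other classes share $P_0$. When $v>0$, they share $P_1$, provided that $(z,y)$ lies in a given bounded set and $\Lambda$ is large enough. In every state, each coordinate of $y$ has birth and death rates at most $1$.

*Tightness.* Put $\beta=\eta/(4+4\eta)$, and put $S_j=y_j+v/\Lambda$ for each sensor or member $j$. Then $\lambda_j\le1/2-2\beta$ and

$$\mathcal LS_j=\lambda_j+\tfrac12-\mu_j\phi_j-\phi_*/B.$$

For large $\Lambda$, this is at most $-\beta$ whenever $v>0$. It is also at most $-\beta$ when $v=0$ and $y_j$ exceeds a threshold. This threshold is independent of $\Lambda$ and uniform over bounded sets of $z$. The squared jumps of $S_j$, multiplied by their rates, sum to at most $4$. Consequently

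$$\mathcal L\sum_jS_j^2\le-2\beta\sum_jS_j+b_0,\tag{3.6}$$

where $b_0$ is independent of $\Lambda$ and uniform over bounded sets of $z$. Foster's criterion proves (a) and gives $\pi^z(|y|)\le b_0/(2\beta)$.

Consider any sequence $\Lambda\to\infty$ and any $z=z^\Lambda\in(0,R]^c$. Along a subsequence, $z\to z^*\in[0,R]^c$ and the law of $y$ converges in total variation to a probability measure $\nu$.

*The switch.* By (3.5), $v$ is dominated by an M/M/1 queue of load $2/3$, so $\pi^z(v)\le2$. Fix $y'$ and put $H=v\mathbf 1_{\{y=y'\}}$. Then

$$\mathcal LH=\Lambda\bigl(\tfrac12-\phi_*/B\bigr)\mathbf 1_{\{y=y'\}}+O(v).$$

For each $\Lambda$, the jump rates are bounded and $H$ is integrable, so $\pi^z(\mathcal LH)=0$. Dividing by $\Lambda$ gives

$$\pi^z(y=y',\,v>0)\longrightarrow\nu(y')/2.\tag{3.7}$$

*The groups.* A nonempty member has death rate $1$ when $v=0$. For fixed $y$ and $v>0$, its death rate is eventually at most $\tau/\Lambda$. Using (3.7) and tightness, pass to the limit in the balance equations of the members. Their joint law under $\nu$ is invariant for independent M/M/1 queues with arrival rate $1/4$ and service rate $1/2$. The members are therefore independent and geometric, with mean $1$.

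By the law of large numbers, the weights of all references and gates satisfy the conditions for being good with $\nu$-probability tending to $1$ as $n\to\infty$.

*The sensors.* Fix $k$. Put $\nu_l=\nu(y_{a_k}=l)$ and, for $l\ge1$,

$$t_l=\frac{\eta l}n,\qquad d_l=\frac{t_l}{t_l+\eta z_k^*}.$$

At level $l$, the limiting death rate is $d_l$ when $v=0$ and at most $\tau$ when $v>0$. The balance between levels $l-1$ and $l$, together with (3.7), gives

$$d_l\,\nu_l\le\frac{\nu_{l-1}}{1+\eta}\le(d_l+\tau)\,\nu_l.$$

If $t_l\ge z_k^*+\zeta$, then $d_l\ge(1+\eta R/(R+\zeta))^{-1}$. If $t_l\le z_k^*-\zeta$, then $d_l\le(1+\eta(1+\zeta/R))^{-1}$.

By (3.4), there is $\vartheta<1$, independent of $n$ and $z^*$, such that $\nu_l\le\vartheta\nu_{l-1}$ in the first case and $\nu_{l-1}\le\vartheta\nu_l$ in the second. It follows that

$$\nu\bigl(|\eta w_{a_k}-z_k^*|>2\zeta\bigr)=O(\vartheta^{\zeta n/\eta}).$$

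These bounds do not depend on the subsequence. We can thus fix $n$ so that, along every such subsequence,

$$\limsup\ \pi^z(w\text{ is not good})\le\varepsilon/C_0.\tag{3.8}$$

#### Step 4: The averaged rates

All expectations in this step are under $\pi^z$. When $v=0$, we have $\phi_i+\phi_{a_i}=C_0$. In stationarity, $\mathbb E\phi_{a_i}=\rho_{a_i}=C_0/(2+2\eta)$. Therefore

$$\mathbb E[\phi_i;v=0]=C_0\,\pi^z(v=0)-\frac{C_0}{2+2\eta}+\mathbb E[\phi_{a_i};v>0].$$

The upper limit of this quantity is at most $C_0\eta/2+\tau\le2\varepsilon$.

Good weight vectors form a bounded set, so Lemma 3.1 applies to them when $v>0$ and $\Lambda$ is large. Both $\phi_i$ and $2f_i$ always lie in $[0,C_0]$. By (3.7) and (3.8),

$$\limsup\ \bigl|\mathbb E[\phi_i;v>0]-f_i(z)\bigr|\le4\varepsilon.$$

Hence $\limsup|\bar\phi_i(z)-f_i(z)|\le6\varepsilon$. The sequence $z^\Lambda$ was arbitrary, so the bound $7\varepsilon$ holds uniformly in $z$ for large $\Lambda$. ∎

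## 4. Qualitative behaviors of a surge

Consider a network from Theorem 3.1 with its stable classes initially empty. Inequality (3.6) also holds for the generator of $X$ while the scaled surging classes stay in a bounded set. On a bounded interval of scaled time, they do so with probability tending to $1$, because arrivals are Poisson. Dynkin's formula then gives the tightness required in Section 2.2. The fluid limits therefore satisfy (2.2).

### 4.1. Comparison with strict priority

Let $c=1$. In the *priority network*, the stable classes receive $\phi(0,r.y)$. Class 1, when nonempty, receives the smallest residual capacity on its route, denoted by $\psi_1(y)$. For monotone allocations, FJP (Proposition 4.2) identify robust stability with the stability of this network. Without monotonicity, the two can be arbitrarily far apart.

**Proposition 4.1.** *For every $\varepsilon\in(0,1)$ there is a weighted proportional fair network with one surging class such that, for every $\rho_1\in[\varepsilon,1]$:*

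- *the loads belong to $\mathcal S$;*
- *the priority network is positive recurrent;*
- *the network is not robust stable.*

*Proof.* Apply Theorem 3.1 with $R=2$, $f(z)=(2-4z)^+$ and precision $\varepsilon/2$. The first claim is part (b).

As $z\downarrow0$, the rates of the stable classes converge to $\phi(0,r.y)$. Class 1 always saturates a link, so its rate converges to $\psi_1(y)$. By (3.6) and the uniqueness of the invariant law, $\pi^z\to\pi^0$. Hence

$$\pi^0(\psi_1)=\lim_{z\downarrow0}\bar\phi_1(z)\ge2-\varepsilon/2>\rho_1.$$

In the priority network, class 1 is a single queue in the autonomous ergodic environment $U^0$. Its mean potential departure rate exceeds its arrival rate. It therefore has a stationary version (Loynes, 1962), and the irreducible process $X$ is positive recurrent.

Under priority scaling, start from $X(0)=Ke_1$. The right side of (2.2) is at least $\mu_1\varepsilon/2$ on $[1/2,2]$. Every fluid limit thus satisfies $u(t)\ge1$ for all $t$, and Fatou's lemma excludes robust stability. ∎

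### 4.2. Plateaus and oscillations

Let $F$ be any continuous vector field on $[0,R]^c$. Take $\mu_i=1$, $\lambda_i>\sup|F_i|$ and $f_i=\lambda_i-F_i$. By Theorem 3.1, the drift in (2.2) can be made uniformly close to $F$ on $(0,R]^c$, with $\rho\in\mathcal S$.

**Example: many plateaus.** Take $c=1$, $R=2$, $F(z)=-\sin(2\pi kz)$ and precision $1/4$. Each of the $k$ disjoint intervals $[(l-1/4)/k,(l+1/4)/k]$, $1\le l\le k$, traps the fluid limits that enter it. A single surging class can thus be held at any of $k$ separate levels, depending on its initial state.

**Example: permanent oscillation.** Take $c=2$ and a closed annulus inside $(0,R)^2$. Choose $F$ to point strictly into the annulus on its boundary and to have positive angular component throughout it. Both properties survive a small uniform perturbation. Every fluid limit starting in the annulus then circles forever.

## 5. The robust stability region of general networks

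A set $O\subset(0,1)$ is *effectively open* if it is the union of a computable sequence of open intervals with rational endpoints.

**Theorem 5.1.** *Let $O\subset(0,1)$ be effectively open. There is a weighted proportional fair network with rational capacities and weights and with all $\mu_j=1$, and there are rational vectors $\rho^0>0$ and $\rho^1\ge0$, with $\rho^1$ supported on the surging classes, such that for every $\sigma\in(0,1)$*

$$\rho^0+\sigma\rho^1\in\mathcal S,\qquad\text{and}\qquad\rho^0+\sigma\rho^1\in\mathcal S^r\iff\sigma\in O.$$

*The number of surging classes depends on $O$.*

**Corollary 5.1.** *There is a fixed network for which no algorithm decides whether a rational vector of $\mathcal S$ belongs to $\mathcal S^r$. There is also a network, with a segment as above, that is robust stable exactly for $\sigma<\sigma^*$, where $\sigma^*$ is not a computable real number.*

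*Proof.* Let $\mathcal H\subset\mathbb N$ be the halting set. For the first claim, take $O=\bigcup_{l\in\mathcal H}(1/(l+2),1/(l+1))$. The midpoint of the $l$-th interval belongs to $O$ exactly when $l\in\mathcal H$. For the second, take $O=(0,\sigma^*)$ with $\sigma^*=\sum_{l\in\mathcal H}4^{-l-1}$. ∎

An approximate drift does not suffice for Theorem 5.1, so we use a different and exact construction. Its main steps are the following.

- We represent piecewise polynomial maps exactly by proportional fair allocations, using several copies of each class.
- We build a differential equation that has a solution staying forever in a given set exactly when $\sigma\notin O$.
- We embed this equation in a network whose surge drains unless there is such a solution.

Call a function a *spline* if it is a polynomial with rational coefficients in finitely many functions $\ell^+$, where each $\ell$ is affine with rational coefficients. Splines are locally Lipschitz. They include the rational polynomials and the continuous piecewise linear functions of one variable with rational data.

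### 5.1. Proof of Theorem 5.1

#### Step 1: Exact representation of splines

Fix $d$ *types* and let $\Sigma=\{\theta\in\mathbb R_+^d:|\theta|=1\}$. A *gadget* is a capacity set with rational data and the same number $m$ of classes of each type. For $\theta\in\Sigma$ with positive coordinates, give weight $\theta_i$ to every class of type $i$. The *output* $\Phi_i(\theta)$ is the total rate of the classes of type $i$.

**Lemma 5.1.** *For every $F:\Sigma\to\mathbb R^d$ with spline coordinates, there is a gadget that is a network and has output $a-F$, for some $a\in\mathbb Q^d$.*

*Proof.* Let $\mathcal G$ be the set of maps $\Phi-a$, where $\Phi$ is the output of a gadget and $a\in\mathbb Q^d$. Boxes have constant output, so $\mathcal G$ contains all rational constants. Taking products of capacity sets shows that $\mathcal G$ is closed under addition.

Let $p(\theta)=\sum_ip_i\theta_i$ with rational $p_i\in(0,1)$. We claim that $\mathcal G$ is closed under multiplication by $\min(p,1/2)$.

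Let $H=\Phi-a$ come from a gadget $P$ with $m$ classes of each type. Choose an integer $M$ such that all $Mp_i$ are integers larger than $m$, and choose a rational $b>|a|$. Add to $P$ another $Mp_i-m$ classes of type $i$, each constrained only by the peak rate $(b-a_i)/(Mp_i-m)$. In the resulting set $P'$, type $i$ receives $H_i+b$.

Let $P''$ be a box with $M(1-p_i)$ classes of type $i$, whose equal peak rates sum to $b$. Consider

$$\{(t\phi',(1-t)\phi''):\ 0\le t\le1/2,\ \phi'\in P',\ \phi''\in P''\}.$$

If $g'$ and $g''$ are the gauge functions of $P'$ and $P''$, this set is defined by $g'\le1/2$ and $g'+g''\le1$. Each gauge is a maximum of finitely many linear forms with nonnegative rational coefficients. The set is therefore a gadget with $M$ classes of each type.

Its objective is the sum of the objectives for $\phi'$ and $\phi''$ and the term

$$Mp(\theta)\log t+M(1-p(\theta))\log(1-t).$$

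The optimal $t$ is $\min(p,1/2)$, and the output for type $i$ is $tH_i+b$. This proves the claim.

For rational affine $\ell$ and small rational $\eta>0$, the function $p=1/2-\eta\ell$ has the required form on $\Sigma$, and $\min(p,1/2)=1/2-\eta\ell^+$. Every spline map is thus a finite sum of rational vectors multiplied by products of such factors. Hence $-F\in\mathcal G$.

It remains to obtain a network. Scale the constraints so that the entries of $A$ are integers, all at most $n$. Replace each class by $n$ copies. Replace row $l$ by links of capacity $C_l/n$, one for each way of choosing $A_{lj}$ copies of every class $j$.

By symmetry and uniqueness, the copies of $j$ receive a common rate, say $\phi_j/n$. For such vectors the constraints reduce to $A\phi\le C$. The output is therefore unchanged. ∎

#### Step 2: A program that runs forever exactly when $\sigma\notin O$

A *program* is a finite list of rules $(f_j,h_j)$. Here $f_j$ is an invertible rational affine map of $\mathbb R^k$, and the guard $h_j(\sigma,y)$ is a nonnegative spline. A *$\sigma$-run* is a sequence in $[0,1]^k$ in which every transition has the form $y\mapsto f_j(y)$ with $h_j(\sigma,y)=0$. The initial point is arbitrary.

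**Lemma 5.2.** *There is a program that, for $\sigma\in(0,1)$, has an infinite $\sigma$-run if and only if $\sigma\notin O$.*

*Proof.* A coordinate can store a stack on the alphabet $\{0,\dots,b-1\}$. Pushing $a$ is the map $y\mapsto(y+2a)/(2b)$, and popping $a$ is its inverse. The images $I_a$ of $[0,1]$ are disjoint, and the guard $\operatorname{dist}(y,I_a)$ tests that the top symbol is $a$. Every infinite word has a code.

A finite control can be stored in one coordinate and changed by translations. We can therefore use deterministic stack machines, including recursive procedures whose return addresses are kept on a stack. A run is *blocked* when no rule applies.

We also use two registers $r$ and $r'$. Writing a bit $a$ on $r$ is the map $r\mapsto(r+a)/2$, and likewise for $r'$. By writing a suitable word, a machine can put a register in any prescribed closed dyadic interval, whatever its previous value. A *test* is an instruction with guard $(\sigma-r)^+(r'-\sigma)^+$. It blocks exactly when $r<\sigma<r'$.

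Let $E$ be a stack machine that runs through all intervals $I$ in the list defining $O$ and all pairs of closed dyadic intervals $J,J'\subset I$. For each pair, it puts $r$ in $J$ and $r'$ in $J'$ and performs a test. It never halts otherwise. It keeps its control state on one of its stacks and works above bottom markers that it never removes.

If $\sigma\notin O$, no test blocks $E$. If $\sigma\in O$, some pair has $J$ strictly to the left of $\sigma$ and $J'$ strictly to its right. Then $E$ is blocked within a number $n_0$ of steps that does not depend on the initial registers or on what lies below the markers.

Define four operations:

- *open* pushes fresh bottom markers and the initial state of $E$;
- *step* executes one instruction of $E$ and pushes its name on a history stack;
- *undo* pops a name from the history stack and applies the inverse of that instruction;
- *close* is the inverse of *open*.

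Take two more stacks on the alphabet $\{\bullet,\#\}$. The *height* of such a stack is the number, possibly infinite, of consecutive symbols $\bullet$ on its top. The program is the following procedure $\mathsf Q(\mathsf A,\mathsf B)$.

1. Open, and push $\#$ on $\mathsf B$.
2. While the top of $\mathsf A$ is $\bullet$: call $\mathsf Q(\mathsf B,\mathsf A)$; move a $\bullet$ from $\mathsf A$ to $\mathsf B$; step.
3. While the top of $\mathsf B$ is $\bullet$: undo; move a $\bullet$ from $\mathsf B$ to $\mathsf A$; call $\mathsf Q(\mathsf B,\mathsf A)$; block unless the top of $\mathsf A$ is $\bullet$.
4. Pop $\#$ from $\mathsf B$, close, and return.

The finite control records which stack is the first argument, and exchanges the two at every call and every return. The *budget* of a call is the initial height of its first argument.

A call with finite budget $n$ makes subcalls with budgets $0,\dots,n-1$ and then $n-1,\dots,0$. By induction on $n$, unless it is blocked, it executes the first $n$ steps of $E$ and returns with all stacks and registers restored. A call with infinite budget makes only subcalls with finite budgets. Unless blocked, it executes all the steps of $E$.

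Suppose that $\sigma\notin O$. Start a call with infinite budget. No test blocks, and every subcall finds $\#$ below the symbols $\bullet$ of its first argument. The run is infinite.

Now suppose that $\sigma\in O$ and that an infinite run exists. Every call that starts during this run has budget less than $n_0$, so it returns with everything restored. The run may, however, begin inside a call $\mathsf Q_0$, with arbitrary return addresses. Let $\mathsf Q_{i+1}$ be the call to which $\mathsf Q_i$ returns.

Each $\mathsf Q_i$ does return. In line 2, the budgets of its successive subcalls increase by one and stay below $n_0$. In line 3, they are finite and decrease by one. Thus $\mathsf Q_i$ is defined for every $i$.

Let $a_i$ be the height of the first argument of $\mathsf Q_i$ when it returns. Then $\mathsf Q_{i+1}$ resumes with its second argument at height $a_i$. If it resumes in line 2, it adds at least one $\bullet$ to that stack. If it resumes in line 3, its first argument has height at least one. In both cases, line 3 then moves all the top symbols $\bullet$ of the second argument to the first. Hence $a_{i+1}\ge a_i+1$.

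If $a_i\ge1$, line 3 also starts a subcall with budget at least $a_i-1$. Hence $a_i\le n_0$ for every $i$, a contradiction. ∎

#### Step 3: From the program to a differential equation

**Lemma 5.3.** *There are a spline vector field $G$ on some $\mathbb R^n$ and a spline $h(\alpha,\xi)\ge0$, whose zeros lie in $[0,1]\times[-1,1]^n$, with the following property. For $\sigma\in(0,1)$, the equation $\dot\xi=G(\xi)$ has a solution with $h(\sigma,\xi(t))=0$ for all $t\ge0$ if and only if $\sigma\notin O$.*

*Proof.* Add two stacks $o$ and $o'$ to the program. Let rule $j$ also pop $j$ from $o$ and push $j$ on $o'$. Every sequence of rules has a code, so this does not affect the existence of an infinite run.

Let $\chi_j\ge0$ be a piecewise linear spline equal to $1$ on $I_j$ and to $0$ on the other coding intervals. Put

$$f=\sum_j\chi_j(o)f_j,\qquad\tilde f=\sum_j\chi_j(o')f_j^{-1},\qquad\tilde h=\operatorname{dist}\Bigl(o,\bigcup_jI_j\Bigr)+\sum_j\chi_j(o)h_j.$$

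The infinite runs are exactly the orbits of $f$ in the unit cube along which $\tilde h=0$. At any point $y$ of the cube with $\tilde h=0$, we have $\tilde f(f(y))=y$.

Let $\xi=(p,q,y,v)$, where $p$ and $q$ are scalars and $v$ has the dimension of $y$. Put

$$\beta_1=2p^+q^+,\qquad\beta_2=2p^-q^+,\qquad\beta_3=2p^-q^-,\qquad\beta_4=2p^+q^-.$$

Define $G$ and $h$ by

$$\dot p=-q,\qquad\dot q=p,\qquad\dot y=\beta_2\,(v-\tilde f(v)),\qquad\dot v=\beta_1f(y)-\beta_3y,$$

$$h=(p^2+q^2-1)^2+\operatorname{dist}\bigl((\alpha,y,v),\text{unit cube}\bigr)+\beta_4\bigl(|v|+\tilde h(\alpha,y)\bigr).$$

Along the unit circle, $\beta_i$ is positive exactly in the $i$-th open quadrant, and its integral over one passage is $1$. In the fourth quadrant $(y,v)$ is constant, and $h=0$ requires $v=0$ and $\tilde h=0$. The next three quadrants move $(y,v)$ along the segments

$$(y,0)\to(y,f(y))\to(f(y),f(y))\to(f(y),0).$$

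These segments stay in the unit cube exactly when $y$ and $f(y)$ do. A solution with $h=0$ therefore yields an infinite run, and conversely. ∎

#### Step 4: The network and its fluid limits

Take $d=n+2$ types, numbered $0,\dots,n+1$. Define affine coordinates $(\alpha,\xi)$ on $\Sigma$ by

$$\theta_0=\frac{1+\alpha}8,\qquad\theta_i=\frac{2+\xi_i}{8n}\quad(1\le i\le n).$$

We regard $h$ as a function on $\Sigma$. Where $h=0$, all coordinates of $\theta$ are at least $1/(8n)$. The spline $\chi(\theta)=\prod_i\min(1,8n\theta_i)$ equals $1$ there and vanishes on the boundary of $\Sigma$. Put

$$T(\theta)=\chi(\theta)\sum_{i=1}^nG_i(\xi)(e_i-e_{n+1}),\qquad F(\theta)=T(\theta)-h(\theta)\,\theta-\theta_0e_0.$$

Let $P$ be the network given by Lemma 5.1, with output $a-F$. Its classes $(i,k)$, with $k\in\mathbb Z/m\mathbb Z$, are our surging classes. Let $P^{(j)}$ be the image of $P$ under the shift $k\mapsto k+j$. Define

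$$P_0=\Bigl\{\phi\ge0:\sum_k\phi_{i,k}\le1\text{ for all }i\Bigr\},\qquad P_j=\kappa^jP^{(j)}\quad(1\le j\le m).$$

Here $\kappa>0$ is rational and so small that $P_0\supset P_1\supset\dots\supset P_m$ and $\kappa(|a|+1)<1$. Combine these networks as in Section 2.3, with $B=2d$ and with weight $11B/\gamma$ for each switch flow. The switches are the only stable classes.

For a small rational $\varepsilon>0$, put

$$q_j=\varepsilon\kappa^{-j}/m\quad(1\le j\le m),\qquad q_0=1-\sum_{j\ge1}q_j\ge\tfrac12.$$

All mean flow sizes are $1$. Switch $j$ has arrival rate $Bq_j/(q_0+\dots+q_j)$, which is at most $B/2$. Class $(i,k)$ has arrival rate $\lambda_i/m$, where

$$\lambda_i=q_0+\varepsilon\bigl(a_i+s\mathbf 1_{\{i=0\}}\bigr),\qquad s=\frac{1+\sigma}8.$$

Since $\varepsilon(|a|+1)<\varepsilon/\kappa\le1-q_0$, we have $0<\lambda_i<1$. A link carrying a switch has load below $d+B/2=B$. The loads therefore lie in $\mathcal S$ and have the form stated in the theorem.

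We need to control the allocation when the copies of a type have unequal weights, including near the boundary of the orthant. The next lemma does this. It uses a decomposition familiar from sensitivity analysis in linear programming (Cook et al., 1986).

**Lemma 5.4.** *For each capacity set $P$ there is a constant $L_P$ such that $|\phi^P(w')-\phi^P(w)|\le L_P\,\delta$ whenever $\delta\ge0$ and $|w'_j-w_j|\le\delta w_j$ for all $j$.*

*Proof.* Since $P$ is bounded, we may assume $\delta<1$. Then $w$ and $w'$ have the same support, and we discard the other classes. Write $\phi$ and $\phi'$ for the two allocations.

Consider the cone of vectors $g$ such that each $g_j$ and each $(Ag)_l$ is zero or has the sign of the corresponding quantity for $\phi'-\phi$. This is one of finitely many pointed polyhedral cones. By Carathéodory's theorem, $\phi'-\phi$ is a sum of at most $N$ nonzero vectors on its extreme rays.

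Let $g$ be one of these vectors. Each $g_j$ and each $(Ag)_l$ lies between zero and the corresponding quantity for $\phi'-\phi$. Thus $\phi+g$ and $\phi'-g$ belong to $P$, and (2.1) gives

$$\sum_j\frac{w_jg_j}{\phi_j}\le0\le\sum_j\frac{w'_jg_j}{\phi'_j}.$$

So there is $j$ with $g_j\ne0$ and $g_j(w'_j/\phi'_j-w_j/\phi_j)\ge0$. For this $j$, the ratio $\phi'_j/\phi_j$ lies between $1$ and $w'_j/w_j$. Hence $|g_j|\le\delta\phi_j$. There are finitely many possible rays, so $|g|/|g_j|$ is bounded by a constant depending only on $P$. ∎

Consider the *ideal process*, in which the switches are independent M/M/1 queues served at rate $B$ and the surging classes share $P_J$. Here $J$ is the largest index of a nonempty switch, or $0$ if there is none. In stationarity, $J=j$ with probability $q_j$. By Lemma 2.1, the real and ideal processes can be coupled to agree until the number of surging flows exceeds $11K$.

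The ideal process has bounded rates. Its scaled paths are therefore tight, their martingale parts vanish, and its fluid limits $u$ have a common Lipschitz constant.

Each switch starts with at most $K$ flows and has drift at most $-d$ while nonempty. It therefore couples with a stationary copy by scaled time $1/d+o(1)$. Until time $1/d$ we have $|u|\le2$. After that time, the occupation measure of $\{J=j\}$ converges to $q_j\,dt$. If the switches start empty, this convergence holds from time $0$.

By continuity of the allocations, at almost every subsequent time with $u_{i,k}>0$,

$$\dot u_{i,k}=\frac{\lambda_i}m-q_0\frac{u_{i,k}}{x_i}-\frac\varepsilon m\sum_{j=1}^m\phi^{P^{(j)}}_{i,k}(u),\qquad\text{where }x_i=\sum_ku_{i,k}.\tag{5.1}$$

Put $\theta=x/|x|$ when $x\ne0$, and

$$D=\sum_{i,k}\Bigl|u_{i,k}-\frac{x_i}m\Bigr|,\qquad\Delta=\sum_{i:x_i>0}\frac1{x_i}\sum_k\Bigl|u_{i,k}-\frac{x_i}m\Bigr|.$$

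At the balanced vector with entries $x_i/m$, the sum in (5.1) equals $a_i-F_i(\theta)$ whenever $x_i>0$. On the boundary of $\Sigma$, this follows by continuity. Lemma 5.4, with $\delta=m\Delta$, now gives

$$\dot u_{i,k}=-q_0\frac{u_{i,k}-x_i/m}{x_i}+\frac\varepsilon m\bigl(F_i(\theta)+s\mathbf 1_{\{i=0\}}\bigr)+O(\varepsilon\Delta).\tag{5.2}$$

Here and below, the implied constants depend only on $P$, $a$ and $F$.

Equation (5.2) also holds almost everywhere on $\{u_{i,k}=0<x_i\}$. There $\Delta\ge1/m$, the rate $u_{i,k}/x_i$ received under $P_0$ is still continuous, and the states with $J\ge1$ contribute only $O(\varepsilon)$. Finally, the derivatives of all coordinates of type $i$ vanish almost everywhere on $\{x_i=0\}$.

Put $g=(s-\theta_0)\mathbf 1_{\{x_0>0\}}$. Summing (5.2) over $k$, and using $T=0$ on the boundary, we obtain almost everywhere on $\{x\ne0\}$

$$\dot x=\varepsilon\bigl(T(\theta)-h(\theta)\,\theta+ge_0\bigr)+O(\varepsilon\Delta).\tag{5.3}$$

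Subtracting from (5.2) its average over $k$ gives

$$\dot D=-q_0\Delta+O(\varepsilon\Delta).\tag{5.4}$$

#### Step 5: Robust stability

Define

$$V=|x|+2\bigl|x_0-s|x|\bigr|+D,\qquad\text{so that}\qquad|x|\le V\le5|x|.$$

The coordinates of $T$ sum to zero, and $T_0=0$. By (5.3),

$$\frac{d}{dt}|x|=\varepsilon(g-h)+O(\varepsilon\Delta),\qquad
\frac{d}{dt}\bigl(x_0-s|x|\bigr)=\varepsilon\bigl((1-s)g-(\theta_0-s)h\bigr)+O(\varepsilon\Delta).$$

The quantity $x_0-s|x|$ has the sign of $\theta_0-s$, while $g$ is zero or has the opposite sign. Also $2(1-s)\ge3/2$. We can therefore fix $\varepsilon$, independently of $\sigma$, so small that almost everywhere on $\{x\ne0\}$

$$\dot D\le-\frac\Delta4,\qquad\dot V\le-\varepsilon h-\frac\varepsilon2|g|-\frac\Delta4.\tag{5.5}$$

In particular, $V$ is nonincreasing after time $1/d$, and $|u|\le10$ at all times. On every bounded interval of scaled time, the real and ideal processes thus agree with probability tending to $1$. The variables $|X(Kt)|/K$ are uniformly integrable, since arrivals are Poisson. The scaled switch queues vanish after time $1/d$. It remains to study the fluid limits above.

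*Suppose that $\sigma\in O$.* We show that $V(t)\to0$ uniformly over these fluid limits, which implies robust stability.

Otherwise, there are $v_0>0$ and paths $u^l$ with $V^l(1+l^2)\ge v_0$. Since $V^l(1)\le10$, the interval $[1,1+l^2]$ contains an interval of length $l$ on which $V^l$ decreases by at most $10/l$. Shift it to $[0,l]$. By (5.5), the integrals of $h$, $|g|$ and $\Delta$ over this interval tend to $0$.

Along a subsequence, the shifted paths converge locally uniformly to a path with $|x|\ge v_0/5$. On this path $h=0$, so $\theta$ stays away from the boundary of $\Sigma$. There $g=s-\theta_0$ is continuous, so $g=0$ as well. This means that $\alpha=\sigma$.

Passing to the limit in the integral form of (5.3) gives $\dot x=\varepsilon T(\theta)$. Hence $|x|$ is constant and

$$\dot\xi=\frac{8n\varepsilon}{|x|}\,G(\xi),\qquad h(\sigma,\xi(t))=0\quad\text{for all }t\ge0.$$

After a linear change of time, this contradicts Lemma 5.3.

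*Suppose that $\sigma\notin O$.* Let $\xi$ be the solution given by Lemma 5.3. Let $\theta^*(t)\in\Sigma$ have coordinates $(\sigma,\xi(8n\varepsilon t))$. This path stays away from the boundary and solves

$$\dot x=\varepsilon\bigl(F(x/|x|)+se_0\bigr).\tag{5.6}$$

Start with empty switches and with $X_{i,k}(0)/K\to\theta_i^*(0)/m$. Every fluid limit has $D(0)=0$, so $D$ and $\Delta$ vanish identically by (5.5). Its vector $x$ therefore solves (5.6) while it stays in the open orthant. The right side of (5.6) is locally Lipschitz there, so $x=\theta^*$.

Thus $|u(t)|=1$ for all $t$, and the network is not robust stable. ∎

**Remark 5.1.** The construction of Step 4 applies to any spline field $G$, with $h$ the distance to $[0,1]\times[-1,1]^n$. The last argument then shows that every solution of $\dot\xi=G(\xi)$ staying in $[-1,1]^n$ is an exact fluid limit, up to an affine embedding and a linear change of time. After rescaling, this covers every bounded trajectory of a polynomial system with rational coefficients, such as the Lorenz system.

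## 6. Conclusions

Under weighted proportional fairness, link loads below capacity guarantee stability for any fixed weights. They place almost no restriction on the response to a penalized surge. The averaged rates can approximate any nonnegative continuous map on a bounded box, and the surge can fare much worse than under the lowest priority. Moreover, no algorithmically checkable condition characterizes robust stability on general topologies, which answers the question of FJP in the negative.

Our networks are large, and their weights and capacities are very unequal. Explicit criteria remain possible for restricted topologies, as in the cases treated by FJP. We do not know whether robust stability is decidable with a single surging class, whether Theorem 3.1 holds when all stable classes have the same weight, or whether the results extend to other $\alpha$-fair allocations.
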